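\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diff}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\cnt}{\mathsf n}

\begin{document}

\title{Efficient Extrapolation into Dependent Extremes from the Count Curve Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The probability of a rare event can be estimated by counting its occurrences at each level and fitting a generalized Pareto curve to the counts. This discards the times of occurrence, which seem necessary for dealing with clustering. We construct a minimum distance estimator that uses only the counts and takes its weights from the residuals of a pilot fit. It is asymptotically normal and gives valid confidence intervals if the shape $\gamma$ exceeds $-1/2$, the bias is negligible, the pilot converges at the usual rate and the dependence is weak. It need not be known which observations depend on each other. For threshold exceedances with unknown dependence, we prove a matching local minimax bound over all estimators that see the entire time series. The efficient variance for the shape is $(1+\gamma)^2$ times the geometric mean of a cluster spectrum, whereas maximum likelihood on all exceedances gives the arithmetic mean. Maximum likelihood is therefore inefficient unless the limiting clusters consist of ties, and its efficiency can be arbitrarily low.
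\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Environmental extremes arrive in clusters, in time as well as in space. The usual peaks-over-threshold analysis either fits a generalized Pareto distribution (GPD) to the cluster maxima \citep{DS90}, or fits it to all exceedances as if they were independent and then corrects the standard errors \citep{FW07}.

In their entry to the EVA 2025 data challenge, \citet{BH25} take a shorter route. They count the occurrences of a spatio-temporal event at each level, fit a GPD to this \emph{count curve} by minimizing an $L_2$-distance, and read confidence intervals off the residuals. \citet{H26} use a related reduction to one variable. The theory of Boulin and Haufs covers independent, exactly GPD observations and does not include the residual-based intervals. In that setting the maximum likelihood estimator (MLE) is better, and they cautiously recommend it. This leaves open what happens for the dependent data that the method was designed for. What is the best possible accuracy, and how much of it is lost by keeping only the count curve?

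We show that for exceedances with unknown weak dependence, nothing is lost to first order. There are three results, all for shape $\gamma>-1/2$ and negligible bias. First, given a pilot fit converging at the usual rate, its residuals determine the best distance to minimize. The resulting estimator has an explicit limiting covariance $V$ and comes with valid confidence intervals (Theorem~\ref{thm:normal}). The events need not be nested. Second, for threshold exceedances no estimator improves on $V$ in the local minimax sense, even if it sees the time order and the marginal tail is exactly GPD (Theorem~\ref{thm:lower}). Third, the dependence enters $V$ through one function $f$, which we call the spectrum. With $\mu$ the Cauchy distribution of scale $1/2$, the limiting variances for the shape are
\[
(1+\gamma)^2\exp\Big(\int\log f\diff\mu\Big)\quad\text{(efficient)},\qquad
(1+\gamma)^2\int f\diff\mu\quad\text{(MLE)}.
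\]
So under clustering the ranking of minimum distance and maximum likelihood is reversed, once the distance is chosen well.

Asymptotic normality of tail estimators under mixing is due to \citet{Hs91}, \citet{D00,D03} and \citet{R09}, among others; see \citet{KS20}. For independent data, \citet{S87} studies the MLE and \citet{D01} gives minimax bounds. We know of no earlier efficiency bound of this kind for each extremal dependence structure. Our tools are classical: regression with stationary Gaussian errors \citep{P61}, spectral factorization \citep{DM76}, and regularized weighting of a continuum of moment conditions \citep{CF00}. The principle that optimal weighting is efficient when nothing but the moments is specified goes back to \citet{C87}.

The closest earlier work is \citet{D03}. He observed that the limiting error process is stationary on a logarithmic scale, and used this to estimate the variance of a \emph{given} estimator from the order statistics. We borrow this idea. What we add is the efficiency bound, its closed form, and an estimator that attains it.

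Section~\ref{sec:meth} defines the estimator and states the main theorems. Section~\ref{sec:appl} compares it with the two usual procedures. Proofs are in the appendices.

\section{Methods}\label{sec:meth}

Let $A_t(q)$, $t=1,\dots,n$, be events indexed by a level $q\in\R$, with jointly measurable indicators. Their law may depend on $n$. The count curve is
\[
N(q):=\sum_{t=1}^n\mathbf 1_{A_t(q)},
\]
and the target is $\E N(q_n)$ at a level $q_n$ that may lie beyond the data. For exceedances, $A_t(q)=\{X_t>q\}$, knowing $N$ is the same as knowing the sorted sample. Events such as $\{X_{t-1}\le q<X_t\wedge X_{t+1}\}$, for which $N$ is not monotone, are also allowed.

\subsection{From events to residual curves}

Fix thresholds $u=u_n$. We model $\E N(u+x)$, $x\ge0$, by
\[
M_\theta(x):=\kappa\,(1+\xi x/\sigma)_+^{-1/\xi},\qquad\theta=(\log\kappa,\log\sigma,\xi),
\]
with the usual convention at $\xi=0$. At $x_\theta(s):=\sigma(e^{\xi s}-1)/\xi$ the model predicts $\kappa e^{-s}$ occurrences, so the standardized residual curve is
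\[
Z_n(s;\theta):=\frac{N(u+x_\theta(s))-\kappa e^{-s}}{\sqrt{\kappa e^{-s}}},\qquad s\ge0.
\]
The gradient $\nabla_\theta\log M_\theta(x)$ at $x=x_\theta(s)$ is
\[
\ell_\xi(s):=\Big(1,\ \frac{1-e^{-\xi s}}{\xi},\ \frac{\xi s-1+e^{-\xi s}}{\xi^2}\Big)^\top,
\qquad\text{and we put}\quad d_\xi(s):=e^{-s/2}\ell_\xi(s).
\]
Throughout, the true parameter is $\theta_n=(\log k,\log\sigma_n,\gamma_n)$, where
\[
k=k_n\to\infty,\qquad\gamma_n=\gamma+O(k^{-1/2}),\qquad\gamma>-1/2.
\]
We write $Z_n:=Z_n(\cdot\,;\theta_n)$, $\ell:=\ell_\gamma$ and $d:=d_\gamma$.

Let $\mu_z(\mathrm d\omega):=z\{\pi(z^2+\omega^2)\}^{-1}\mathrm d\omega$ for $z>0$, and $\mu:=\mu_{1/2}$. A \emph{spectrum} is an even function $f\ge0$ such that $f$ and $\log f$ are $\mu$-integrable. It defines
\[
r(v):=\int e^{\ii\omega v}f(\omega)\,\mu(\mathrm d\omega),\qquad
G(z):=\exp\Big(\int\log f\diff\mu_z\Big),
\]
and a centered, measurable, stationary Gaussian process $Z$ with covariance function $r$. Independent exceedances correspond to $f=1$ and $r(v)=e^{-|v|/2}$. We assume that one of the next two conditions holds for some unknown spectrum. Each includes the requirement that the bias of the GPD approximation be negligible.

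\begin{condition}[Weak convergence]\label{cond:weak}
For every $T>0$, the Prokhorov distance $\pi_n(T)$ between the laws of $Z_n$ and $Z$ in $L_2[0,2T]$ tends to zero.
\end{condition}

\begin{condition}[Local dependence]\label{cond:local}
There are graphs on $\{1,\dots,n\}$, with degrees bounded uniformly in $n$, such that the events belonging to two disjoint, non-adjacent sets of vertices are independent. For some $c>0$ we have $k\ge n^c$ and, uniformly in $s,s'\in[0,2\sqrt{\log n}]$,
\[
|\E Z_n(s)|+|\Cov(Z_n(s),Z_n(s'))-r(s-s')|=O((\log n)^{-c}).
\]
\end{condition}

The graphs are not known to the statistician. They may describe dependence in time, in space or on a network.

\begin{example}[Clustered exceedances]\label{ex:cluster}
A \emph{cluster} is a random sequence $Q=(Q_j)_{j\in\mathbb Z}$ in $[0,1]$ with $Q_0=1$ and $\E\sum_{i,j}Q_i\wedge Q_j<\infty$. It lists the values in one extreme episode relative to the largest, on the unit Pareto scale, and $\vartheta:=1/\E\sum_jQ_j$ is the extremal index. Consider a stationary series that is regularly varying on this scale \citep{BS09}. Under the usual mixing, anticlustering and bias assumptions, the limit theorems for its tail empirical process \citep{D00,R09,KS20} give Condition~\ref{cond:weak} with
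\begin{equation}\label{eq:rQ}
r(v)=\vartheta\,\E\sum_{i,j}\min\big(Q_ie^{-v/2},Q_je^{v/2}\big).
\end{equation}
Long memory can lead to other limits \citep{SOS26} and is not covered.
\end{example}

\begin{lemma}[Cluster spectrum]\label{lem:spec}
For every cluster, the covariance \eqref{eq:rQ} comes from the spectrum
\[
f(\omega)=\vartheta\,\E\Big|\sum_jQ_j^{1/2+\ii\omega}\Big|^2,
\]
where zero entries are omitted and the series converges in $L_2(\P\otimes\mu)$. Moreover,
\begin{equation}\label{eq:chain}
1/\vartheta\le G(1/2)\le r(0).
\end{equation}
\end{lemma}

\subsection{Minimum distance estimation with residual weights}

We start from a pilot $\tilde\theta=(\log\tilde\kappa,\log\tilde\sigma,\tilde\xi)$, computed from $N$, with
\begin{equation}\label{eq:pilot}
\tilde\theta-\theta_n=O_\P(k^{-1/2}).
\end{equation}
Following \citet{Pi75}, one may take $\tilde\kappa=N(u)$ and solve $x_{\tilde\theta}(j\log2)=\inf\{x\ge0:N(u+x)\le2^{-j}N(u)\}$ for $j=1,2$. This satisfies \eqref{eq:pilot} if $\sup_{s\le2}|Z_n(s)|=O_\P(1)$. For monotone $N$ it suffices that $Z_n(s_n)=O_\P(1)$ along bounded sequences $s_n$, which Condition~\ref{cond:local} implies.

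Choose an integer $b=b_n$ and a length $T=T_n$. For a function $\varphi$, let $[\varphi](v)$ be the column of the $b^2$ local averages
\[
b\int_{v+(i-1)/b}^{v+i/b}\varphi(s)\diff s,\qquad i=1,\dots,b^2.
\]
With $I$ the identity matrix, put
\[
Y(v):=[Z_n(\cdot\,;\tilde\theta)](v),\quad
\hat\Sigma:=\frac1T\int_0^TY(v)Y(v)^\top\diff v,\quad
\hat W:=(\hat\Sigma+I)^{-1},\quad
\tilde D:=[d_{\tilde\xi}^\top](0).
\]
The estimator minimizes $e^\top\hat We$, where $e=Y(0)-\sqrt{\tilde\kappa}\,\tilde D(\theta-\tilde\theta)$ is the linearized residual at $\theta$. That is,
\begin{equation}\label{eq:est}
\hat\theta:=\tilde\theta+\tilde\kappa^{-1/2}\,\hat V\tilde D^\top\hat WY(0),\qquad
\hat V:=(\tilde D^\top\hat W\tilde D)^{-1}.
\end{equation}
The construction works because a parameter error adds only an exponentially decaying term to the residual curve, while the noise is stationary. The residuals at higher levels therefore reveal the covariance of the noise near the threshold.

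To describe the limit, let $F:=\sqrt G$, $z_0:=1/2$ and $z_1:=1/2+\gamma$. Denote divided differences by $F[\cdot]$, with derivatives at repeated nodes. Define $V:=L^\top V_0L$, where
\[
L:=\begin{pmatrix}F(z_0)&0&0\\-F[z_0,z_1]&F(z_1)&0\\F[z_0,z_0,z_1]&-F[z_0,z_1]&F(z_0)\end{pmatrix},\quad
V_0:=\begin{pmatrix}1&0&0\\0&2(1+\gamma)&-(1+\gamma)\\0&-(1+\gamma)&(1+\gamma)^2\end{pmatrix}.
\]
Here $V_0$ is the familiar inverse Fisher information for independent data.

\begin{theorem}[Asymptotic distribution]\label{thm:normal}
Assume \eqref{eq:pilot} and one of the following.
\begin{enumerate}
\item[(a)] Condition~\ref{cond:local} holds, $T=\sqrt{\log n}$ and $b=\lceil\log\log n\rceil$.
\item[(b)] Condition~\ref{cond:weak} holds, and $b,T\to\infty$ with $T=o(\log k)$, $T\pi_n(T)\to0$ and $b^8\rho(T)\to0$, where $\rho(T):=T^{-1}\int_0^{2T}r(v)^2\diff v$.
\end{enumerate}
Then
\[
\sqrt k(\hat\theta-\theta_n)\xrightarrow{\ \mathcal D\ }\mathcal N_3(0,V),\qquad\hat V\xrightarrow{\ \P\ }V.
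\]
Further, let $q_n=u+x_n$ with $x_n\ge0$ and $M_{\theta_n}(x_n)>0$, and put $a_n:=\nabla_\theta\log M_{\theta_n}(x_n)$. Suppose that $|a_n|=o(\sqrt k)$ and $\log\{\E N(q_n)/M_{\theta_n}(x_n)\}=o(|a_n|/\sqrt k)$. Then, with $\hat a_n:=\nabla_\theta\log M_{\hat\theta}(x_n)$, the interval with endpoints
\[
M_{\hat\theta}(x_n)\exp\Big\{\pm\Phi^{-1}(1-\alpha/2)\sqrt{\hat a_n^\top\hat V\hat a_n/\tilde\kappa}\Big\}
\]
contains $\E N(q_n)$ with probability tending to $1-\alpha$.
\end{theorem}

The tuning in (a) is universal. Sequences as in (b) always exist, since $r(v)\to0$, but how fast they may grow depends on the law. The requirement $|a_n|=o(\sqrt k)$ holds when $M_{\theta_n}(x_n)$ is of order one, as in the data challenge.

The variance simplifies for the two quantities of main interest. The matrix $L$ has eigenvectors $(0,0,1)^\top$ and $(0,-\gamma,1)^\top$, with eigenvalues $F(z_0)$ and $F(z_1)$. As $s\to\infty$, the direction of $\ell(s)$ tends to the first if $\gamma\ge0$ and to the second if $\gamma<0$. Hence
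\begin{equation}\label{eq:factor}
V_{33}=(1+\gamma)^2G(1/2),\qquad
\lim_{s\to\infty}\frac{\ell(s)^\top V\ell(s)}{\ell(s)^\top V_0\ell(s)}=G\big(1/2+\min(\gamma,0)\big).
\end{equation}

\subsection{Optimality}

The next result shows that $V$ cannot be improved near any cluster spectrum. We normalize $u=0$ and put $\theta_{n,h}:=(\log k,0,\gamma)+h/\sqrt k$ for $h\in\R^3$.

\begin{theorem}[Local minimax bound]\label{thm:lower}
Let $\gamma>-1/2$ and $n^c\le k\le n^{1-c}$ for some $c>0$. Let $f$ be the spectrum of a cluster, with matrix $V$. Fix $a\in\R^3$, $\varepsilon>0$ and a bounded, continuous, nondecreasing loss $\mathcal L:[0,\infty)\to[0,\infty)$.

There are a spectrum $f^\circ$ with matrix $V^\circ$, a finite set $\mathcal H\subset\R^3$ and, for $h\in\mathcal H$ and large $n$, laws $\P_{n,h}$ of stationary series $(X_t)$ with a fixed finite range of dependence, such that the following holds.
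\begin{enumerate}
\item[(i)] $\int|f^\circ-f|\diff\mu<\varepsilon$ and $\|V^\circ-V\|<\varepsilon$.
\item[(ii)] $n\P_{n,h}(X_t>x)=M_{\theta_{n,h}}(x)$ for all $x\ge0$, and the exceedances satisfy Condition~\ref{cond:local} with parameter $\theta_{n,h}$ and spectrum $f^\circ$.
\item[(iii)] All estimators $S_n=S_n(X_1,\dots,X_n)$ satisfy
\[
\liminf_{n\to\infty}\max_{h\in\mathcal H}\E_{n,h}\,\mathcal L\big(\sqrt k\,|S_n-a^\top\theta_{n,h}|\big)\ \ge\ \E\,\mathcal L\big(|\mathcal N(0,a^\top Va)|\big)-\varepsilon .
\]
The same bound holds for the extrapolation error $\sqrt k\,|S_n-\log\E_{n,h}N(x_n)|/|a_n|$, if $a_n=\nabla_\theta\log M_{\theta_{n,0}}(x_n)$ satisfies $|a_n|=o(\sqrt k)$ and $a_n/|a_n|\to a$.
\end{enumerate}
\end{theorem}

By (ii) and Theorem~\ref{thm:normal}(a), the estimator \eqref{eq:est} has limiting covariance $V^\circ$ under each of these laws. As $\varepsilon$ is arbitrary, the bound is sharp, and the sorted sample suffices to attain it. The lower bound also holds for estimators that are told which exceedances belong to the same cluster, as the proof shows.

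\section{Application to Clustered Exceedances}\label{sec:appl}

Under mixing, the MLE computed from all exceedances has the same linear expansion as for independent data \citep{D00,D03}. This gives the limiting variance $(1+\gamma)^2r(0)$ for the shape; see Appendix~\ref{app:mle}. By \eqref{eq:factor}, its efficiency is $G(1/2)/r(0)$, whatever the value of $\gamma$.

\begin{corollary}[Efficiency of the MLE]\label{cor:mle}
Let $f$ be the spectrum of a cluster $Q$.
\begin{enumerate}
\item[(i)] $G(1/2)=r(0)$ if and only if, almost surely, $Q_j\in\{0,1\}$ for all $j$.
\item[(ii)] If $Q=(1,\phi,\phi^2,\dots)$ with $0<\phi<1$, then $G(1/2)=1/\vartheta$ and $G(1/2)/r(0)=1/(1+\phi)$.
\item[(iii)] If $Q$ consists of $2^l$ entries equal to $4^{-l}$ for each $l=0,\dots,J-1$, then $G(1/2)=1/\vartheta$ and $G(1/2)/r(0)<4/J$.
\end{enumerate}
\end{corollary}

Both examples arise from moving maxima $X_t=\max_jQ_j\epsilon_{t-j}$ of independent unit Fr\'echet variables. The first is the max-autoregressive process.

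\begin{remark}[On declustering]
A fit to cluster maxima uses about $\vartheta k$ independent values, so its shape variance is $(1+\gamma)^2/\vartheta$. By \eqref{eq:chain} this is at most $V_{33}$, and it can be smaller. There is no conflict with Theorem~\ref{thm:lower}. For that fit to be asymptotically unbiased, the cluster maxima must follow a GPD with the marginal shape up to $o(k^{-1/2})$. This is an additional assumption on the dependence, and bias from its failure is documented by \citet{FW07} and \citet{ET12}. In Theorem~\ref{thm:lower} the clustering varies with the level by $O(k^{-1/2})$, which our conditions permit. In cases (ii) and (iii) of Corollary~\ref{cor:mle}, our estimator reaches the shape variance of declustering without that assumption and without identifying any cluster.
\end{remark}

\begin{remark}[On the extremal index]
The function $r$ involves only pairs of observations. Thus \eqref{eq:chain} gives the pairwise bound $\vartheta\ge\exp(-\int\log f\diff\mu)$. It sharpens the second-moment bound $\vartheta\ge1/r(0)$ and is an equality for the max-autoregressive process.
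\end{remark}

\section{Conclusion}

The procedure of \citet{BH25} has three ingredients: the count curve, a minimum distance fit and the residuals of that fit. Under the conditions of Section~\ref{sec:meth}, these suffice for efficient inference on the tail of a series with unknown dependence. The unavoidable cost of clustering, for the shape and for far extrapolation, is a geometric mean of the spectrum.

Two limitations remain. The lower bound is proved for threshold exceedances only, although the estimator also applies to non-nested events. The results are also first-order asymptotics. The residual curve has length about $\log k$, so we expect the weights to converge slowly, and we make no claim about finite samples.

\appendix

\section{Proofs for Section \ref{sec:meth}}

The letter $C$ denotes constants that do not depend on $n$.

\begin{proof}[Proof of Lemma \ref{lem:spec}]
Since $\int e^{\ii\omega v}\mu(\mathrm d\omega)=e^{-|v|/2}$,
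\[
\int e^{\ii\omega v}Q_i^{1/2-\ii\omega}Q_j^{1/2+\ii\omega}\mu(\mathrm d\omega)=\min(Q_ie^{-v/2},Q_je^{v/2}).
\]
At $v=0$ this shows that the series is Cauchy in $L_2(\P\otimes\mu)$. Summing over $i,j$ gives \eqref{eq:rQ}. Clearly $f$ is even.

Let $\vartheta_m$ and $f_m$ belong to the cluster truncated to $|j|\le m$. Then $\vartheta_m\to\vartheta$, and $f_m\to f$ in $L_1(\mu)$. The map $z\mapsto\sum_{|j|\le m}Q_j^{1/2+z}\in L_2(\P)$ is bounded and continuous on $\operatorname{Re}z\ge0$ and holomorphic in the interior. The logarithm of its norm is therefore subharmonic and at most the Poisson integral of its boundary values. At $z=1/2$ this reads
\[
\int\log f_m\diff\mu\ge\log\Big\{\vartheta_m\E\Big(\sum_{|j|\le m}Q_j\Big)^2\Big\}\ge\log(1/\vartheta_m).
\]
Hence $\int\log(f+\delta)\diff\mu=\lim_m\int\log(f_m+\delta)\diff\mu\ge\log(1/\vartheta)$ for each $\delta>0$. Letting $\delta\downarrow0$ gives the first inequality in \eqref{eq:chain} and the integrability of $\log f$. The second inequality is Jensen's.
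\end{proof}

We need two auxiliary results.

\begin{lemma}[Linearization]\label{lem:lin}
Let $\xi$ range over a bounded set, let $M_\theta(x)>0$, and put $a=\nabla_\theta\log M_\theta(x)$ and $\eta=|\theta'-\theta||a|$. If $\eta$ is small enough, then uniformly in $0\le y\le x$,
\begin{gather*}
\frac{\sigma'+\xi'y}{\sigma+\xi y}=1+O(\eta),\qquad
\nabla_\theta\log M_{\theta'}(x)=a+O(\eta|a|),\\
\log\frac{M_{\theta'}(x)}{M_\theta(x)}=a^\top(\theta'-\theta)+O(\eta^2).
\end{gather*}
\end{lemma}

\begin{proof}
From $\log M_\theta(x)=\log\kappa-\int_0^x(\sigma+\xi y)^{-1}\diff y$ we get
\[
a=\Big(1,\ \int_0^x\frac{\sigma\diff y}{(\sigma+\xi y)^2},\ \int_0^x\frac{y\diff y}{(\sigma+\xi y)^2}\Big)^\top .
\]
The second entry equals $x/(\sigma+\xi x)$ and increases with $x$. So $(\sigma+y)/(\sigma+\xi y)=1+(1-\xi)y/(\sigma+\xi y)\le C|a|$, which gives the first claim. Inserting it into the integrals gives the second. Integrating along the segment from $\theta$ to $\theta'$ gives the third.
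\end{proof}

Let $\mathcal Z$ be the closed linear span of $\{Z(s):s\ge0\}$, and put $\psi:=\ell-\ell'$. Then $e^{-s}\ell(s)=\int_s^\infty\psi(v)e^{-v}\diff v$. Thus $\psi$ is the score of the intensity $-M_\theta'$, expressed on the $s$-scale, and $\int_0^\infty\psi\psi^\top e^{-s}\diff s=V_0^{-1}$.

\begin{lemma}[Efficient score]\label{lem:score}
For every spectrum there is $\Delta\in\mathcal Z^3$ with $\Cov(Z(s),\Delta)=d(s)$ for all $s\ge0$ and $\Cov(\Delta)=V^{-1}$.
\end{lemma}

\begin{proof}
We use the spectral factorization theorem \citep[Chapter~2]{DM76}. As $f,\log f\in L_1(\mu)$, there is a real $\beta\in L_2(0,\infty)$ whose Laplace transform $\hat\beta$ is an outer function with $|\hat\beta(\ii\omega)|^2=f(\omega)/(1/4+\omega^2)$. The translates $\beta(\cdot-s)$, $s\ge0$, span a dense subspace of $L_2(0,\infty)$, and for real $z>0$,
\[
\hat\beta(z)=\exp\Big(\int\log|\hat\beta(\ii\omega)|\,\mu_z(\mathrm d\omega)\Big)=\frac{F(z)}{z+1/2}.
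\]
By Plancherel's identity we may take $Z(s)=\int_s^\infty\beta(v-s)\diff B(v)$ for a Brownian motion $B$. Then $\mathcal Z$ consists of all Wiener integrals over $(0,\infty)$. Put
\[
R^0(z):=(z+1/2)\int_0^\infty e^{-zv}\diff B(v),\qquad R(z):=R^0(z)/F(z).
\]
These variables lie in $\mathcal Z$, and $\Cov(Z(s),R(z))=e^{-zs}$.

For a function $g$ of $z$, let $\partial g:=(g(z_0),-g[z_0,z_1],g[z_0,z_1,z_0])^\top$. Direct calculation gives $\partial(e^{-zs})=d(s)$ and $\partial\{(z+1/2)e^{-zv}\}=e^{-v/2}\psi(v)$. So $\Delta:=\partial R$ has the required covariance with $Z(s)$, and $\Cov(\partial R^0)=V_0^{-1}$. The Leibniz rule for divided differences, applied to $R^0=RF$, gives $\partial R^0=L\Delta$. Hence $\Cov(\Delta)=L^{-1}V_0^{-1}L^{-\top}=V^{-1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:normal}]
Put $D:=[d^\top](0)$, $\Sigma:=\Cov([Z](0))$ and $W:=(\Sigma+I)^{-1}$. By the Cauchy--Schwarz inequality,
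\begin{equation}\label{eq:avg}
|[\varphi](v)|^2\le b\int_v^{v+b}\varphi^2 .
\end{equation}
Since $\gamma>-1/2$, the functions $d_\xi$ and $\partial d_\xi/\partial\xi$ decay exponentially, uniformly for $\xi$ near $\gamma$. Thus $\|D\|=O(\sqrt b)$ and $\|\tilde D-D\|=O_\P(\sqrt{b/k})$. Also $\|W\|\le1$ and $\|\hat W\|\le1$.

\medskip\noindent\emph{Step 1: the discretization loses no information.}
Lemma~\ref{lem:score} gives $D=\Cov([Z](0),\Delta)$. So for $h\in\R^3$,
\[
h^\top(V^{-1}-D^\top WD)h=\min_w\big\{\E(h^\top\Delta-w^\top[Z](0))^2+|w|^2\big\},
\]
and the minimum is attained at $w=WDh$. As $r$ is continuous, the integrals $\int\varphi Z$, with $\varphi$ continuous and compactly supported in $[0,\infty)$, are dense in $\mathcal Z$. For $w_i=\varphi(i/b)/b$ we have $|w|^2\to0$ and $w^\top[Z](0)\to\int\varphi Z$ in mean square. So the minimum tends to zero, which yields
\begin{equation}\label{eq:step1}
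D^\top WD\to V^{-1},\qquad D^\top W[Z](0)\to\Delta\quad\text{in mean square}.
\end{equation}

\noindent\emph{Step 2: the curve at the true parameter.}
Let $\Sigma_n:=T^{-1}\int_0^T[Z_n](v)[Z_n](v)^\top\diff v$. We claim that
\begin{gather}
\int_0^bZ_n^2=O_\P(b),\qquad\int_0^{2T}Z_n^2=O_\P(T),\label{eq:A}\\
\|\Sigma_n-\Sigma\|=o_\P(b^{-2}),\label{eq:B}\\
D^\top W[Z_n](0)\xrightarrow{\ \mathcal D\ }\mathcal N_3(0,V^{-1}).\label{eq:C}
\end{gather}
Suppose first that the mixed moments of orders two and four of $Z_n$ and $Z$ on $[0,2T]$ differ by at most $\eta_n$, with $b^8(\eta_n+\rho(T))\to0$. Suppose also that $\int\varphi Z_n\to\int\varphi Z$ in distribution for each $\varphi$ as in Step~1. Since $T\rho(T)$ is bounded away from zero, $b^8=o(T)$.

Markov's inequality gives \eqref{eq:A}. For \eqref{eq:B}, let $\bar r$ be the covariance function of the local averages of $Z$. It is an average of translates of $r$ by at most $1/b$. If $Z_n$ is replaced by $Z$, each entry of $\Sigma_n-\Sigma$ is centered. By Isserlis' formula its variance is, for some $|\lambda|\le b$,
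\[
\frac1{T^2}\int_0^T\!\!\int_0^T\big\{\bar r(v-v')^2+\bar r(v-v'+\lambda)\,\bar r(v-v'-\lambda)\big\}\diff v\diff v'\le4\rho(T).
\]
For $Z_n$ the second moment of the entry changes by $O(\eta_n)$. There are $b^4$ entries, so $\E\|\Sigma_n-\Sigma\|^2\le Cb^4(\eta_n+\rho(T))=o(b^{-4})$.

For \eqref{eq:C}, fix $h$ and $\varphi$. The difference $h^\top D^\top W[Z_n](0)-\int\varphi Z_n$ integrates $Z_n$ against a function of $L_1$-norm $O(b^{3/2})$. Its second moment is therefore within $O(b^3\eta_n)$ of the one for $Z$, and by \eqref{eq:step1} it tends to $\E(h^\top\Delta-\int\varphi Z)^2$. This limit is arbitrarily small for suitable $\varphi$, and \eqref{eq:C} follows.

We now check these suppositions in case (a), following \citet{J88}. A joint cumulant of $p$ indicators vanishes unless their indices form a connected set in the graph. It is also at most a constant times the smallest of the $p$ probabilities. Hence
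\[
|\operatorname{cum}(N(q_1),\dots,N(q_p))|\le C_p\min_i\E N(q_i).
\]
For $p=2$ this gives $|r(v)|\le Ce^{-|v|/2}$, so $\rho(T)=O(1/T)$. For $p\ge3$ it shows that the cumulants of $Z_n$ on $[0,2T]$ are $O(k^{1-p/2}e^{pT})$. Together with Condition~\ref{cond:local}, we obtain $\eta_n=O((\log n)^{-c})$ and the convergence of all cumulants of $\int\varphi Z_n$ to those of $\int\varphi Z$. Note that $T=o(\log k)$ here as well.

In case (b), the argument above with $\eta_n=0$ proves \eqref{eq:A}--\eqref{eq:C} for $Z$ in place of $Z_n$. These statements concern only the law of the process. By Strassen's theorem we may couple the two so that $\|Z_n-Z\|_{L_2[0,2T]}=o_\P(1/T)$. Then \eqref{eq:avg} gives $\sup_{v\le T}|[Z_n-Z](v)|=o_\P(b^{-7})$, and the three statements carry over to $Z_n$.

\medskip\noindent\emph{Step 3: the effect of the pilot.}
Put $H:=\sqrt k(\tilde\theta-\theta_n)=O_\P(1)$. On $[0,2T]$ we have $|\ell_{\gamma_n}|\le e^{CT}=k^{o(1)}$ and $|\ell_{\gamma_n}-\ell|\le k^{-1/2+o(1)}$. By Lemma~\ref{lem:lin}, with probability tending to one we can define $\tau$ on this interval by $x_{\tilde\theta}(\tau(s))=x_{\theta_n}(s)$. Since $x_\theta'=\sigma+\xi x_\theta$, the same lemma gives, uniformly in $s$,
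\[
\tau'(s)=1+O_\P(k^{-2/5}),\qquad
\tilde\kappa e^{-\tau(s)}=ke^{-s}\big\{1+k^{-1/2}\ell(s)^\top H+O_\P(k^{-9/10})\big\}.
\]
Consequently $\tau(s)=s+O_\P(k^{-1/3})$ and
\[
Z_n(\tau(s);\tilde\theta)=\{1+O_\P(k^{-2/5})\}\big\{Z_n(s)-d(s)^\top H+O_\P(k^{-2/5})\big\}.
\]
Substitute $\tau$ in each of the integrals defining $Y(v)$. The endpoints move by $O_\P(k^{-1/3})$. By the Cauchy--Schwarz inequality and \eqref{eq:A}, each integral differs from the corresponding integral of $Z_n-d^\top H$ by $O_\P(k^{-1/6}T)$, uniformly. Therefore, uniformly in $v\le T$,
\begin{equation}\label{eq:Y}
Y(v)=[Z_n](v)-[d^\top](v)H+O_\P(k^{-1/7}).
\end{equation}

\noindent\emph{Step 4: conclusion.}
By \eqref{eq:avg}, \eqref{eq:Y} and the decay of $d$, we have $T^{-1}\int_0^T|Y-[Z_n]|^2=O_\P(b/T)$. By \eqref{eq:avg} and \eqref{eq:A}, $\operatorname{tr}\Sigma_n=O_\P(b^2)$ and $|[Z_n](0)|=O_\P(b)$. Hence $\|\hat\Sigma-\Sigma_n\|=O_\P(b^{3/2}T^{-1/2})=o_\P(b^{-2})$. With \eqref{eq:B},
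\[
\|\hat W-W\|\le\|\hat\Sigma-\Sigma\|=o_\P(b^{-2}).
\]
Now \eqref{eq:step1} gives $\hat V\to V$ in probability. When \eqref{eq:Y} at $v=0$ is inserted into \eqref{eq:est}, the terms in $H$ cancel up to $o_\P(1)$, and
\[
\sqrt k(\hat\theta-\theta_n)=VD^\top W[Z_n](0)+o_\P(1).
\]
By \eqref{eq:C}, the limit is $\mathcal N_3(0,V)$.

Finally, Lemma~\ref{lem:lin} and the assumptions on $q_n$ give $\hat a_n=a_n+o_\P(|a_n|)$ and
\[
\log\{M_{\hat\theta}(x_n)/\E N(q_n)\}=a_n^\top(\hat\theta-\theta_n)+o_\P(|a_n|/\sqrt k).
\]
As $V$ is positive definite, the coverage statement follows along every subsequence on which $a_n/|a_n|$ converges, and hence along the whole sequence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We build the series from a Poisson process of clusters and tilt its intensity in the least favorable direction. A small share of isolated values is then adjusted to keep the marginal tail exactly GPD.

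\medskip\noindent\emph{Step 1: finite clusters and isolated values.}
Let $f_m$ and $\vartheta_m$ be as in the proof of Lemma~\ref{lem:spec}, and put $f^\circ:=(1-\delta)f_m+\delta$ with $0<\delta<1$. Let first $m\to\infty$ and then $\delta\to0$. Then $f^\circ\to f$ and $\log f^\circ\to\log f$ in $L_1(\mu)$, because the logarithm is Lipschitz on $[\delta,\infty)$ and $|\log((1-\delta)f+\delta)|\le|\log f|$. The density $\mathrm d\mu_z/\mathrm d\mu$ and its $z$-derivatives are bounded in $\omega$, locally uniformly in $z>0$. It follows that $V^\circ\to V$. Fix $m$ and $\delta$ such that (i) holds and such that replacing $V$ by $V^\circ$ changes the Gaussian risk in (iii) by less than $\varepsilon/2$.

We use two kinds of latent points. A cluster point $(y,(Q_j)_{|j|\le m})$, with $y>0$, has members at the levels $y+\log Q_j$, of which we keep the positive ones. An isolated point $y>0$ has one member, at level $y$. Let $\nu:=\nu_1+\nu_0$ on the disjoint union of the two spaces, where
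\[
\nu_1:=(1-\delta)\vartheta_m\,e^{-y}\mathrm dy\otimes\text{law}\big((Q_j)_{|j|\le m}\big),\qquad
\nu_0:=\delta e^{-y}\mathrm dy .
\]
Let $\cnt_s\le2m+1$ be the number of members above level $s\ge0$, and let $r^\circ$ belong to $f^\circ$. Integrating over $y$ and using \eqref{eq:rQ},
\begin{equation}\label{eq:iso}
\int\cnt_s\diff\nu_1=(1-\delta)e^{-s},\qquad
e^{(s+s')/2}\int\cnt_s\cnt_{s'}\diff\nu=r^\circ(s-s').
\end{equation}

\noindent\emph{Step 2: the least favorable direction.}
Apply Lemma~\ref{lem:score} to $f^\circ$. By \eqref{eq:iso}, the map $Z(s)\mapsto e^{s/2}\cnt_s$ extends to an isometry from $\mathcal Z$ into $L_2(\nu)$. The image $g^*$ of $\Delta$ satisfies
\begin{equation}\label{eq:gstar}
\int g^*\cnt_s\diff\nu=e^{-s}\ell(s),\qquad\int g^*g^{*\top}\diff\nu=(V^\circ)^{-1}.
\end{equation}
For $g_1\in L_2(\nu_1)$, consider the signed measure that gives a set $E\subset(0,\infty)$ the mass $\int g_1\cdot\#\{\text{members in }E\}\diff\nu_1$. Let $Kg_1$ be its density with respect to $e^{-s}\mathrm ds$. By \eqref{eq:iso}, $Kg_1$ is $1-\delta$ times a conditional mean of $g_1$, given the level of a member. Hence
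\[
\|Kg_1\|_\infty\le\|g_1\|_\infty,\qquad
\int_0^\infty|Kg_1|^2e^{-s}\diff s\le(2m+1)\int|g_1|^2\diff\nu_1 .
\]
Write $g^*_1$ and $g^*_0$ for the restrictions of $g^*$ to the two spaces. The first identity in \eqref{eq:gstar} says that $Kg_1^*+\delta g_0^*=\psi$. Choose a bounded $g_1$ that vanishes for large $y$ and is close to $g^*_1$ in $L_2(\nu_1)$, and set
\[
g_0:=(\psi-Kg_1)/\delta .
\]
Then $g=(g_1,g_0)$ is close to $g^*$ in $L_2(\nu)$. We take it so close that $\mathcal J:=\int gg^\top\diff\nu$ is invertible and replacing $V^\circ$ by $\mathcal J^{-1}$ changes the Gaussian risk by less than $\varepsilon/4$.

\medskip\noindent\emph{Step 3: the series.}
From now on a level $s$ is identified with the value $x=x_{\theta_{n,0}}(s)$. This identification depends on neither $n$ nor $h$. It turns $e^{-s}\mathrm ds$ into $p(x)\,\mathrm dx$, where $p$ is the GPD density with shape $\gamma$ and scale one. Put $y_n:=(\log n)^{3/4}$. On cluster points define the intensity
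\[
\Lambda_{n,h}:=k\,(1+k^{-1/2}h^\top g_1)\,\mathbf 1_{\{y\le y_n\}}\,\nu_1,
\]
and let $\beta_{n,h}(x)$ be the resulting intensity of members. For large $n$,
\begin{equation}\label{eq:beta}
\beta_{n,h}-\beta_{n,0}=\sqrt k\,h^\top(Kg_1)\,p .
\end{equation}
On isolated points, which may now take any value $x>0$, let $\Lambda_{n,h}$ have the density
\[
\lambda_{n,h}:=\alpha_{n,h}-\beta_{n,h},\qquad
\alpha_{n,h}:=\frac{p_{n,h}}{1-M_{\theta_{n,h}}/n},\qquad p_{n,h}:=-M_{\theta_{n,h}}' .
\]
Up to level $y_n$ we have $\beta_{n,h}\le(1-\delta+o(1))kp$ and, by Lemma~\ref{lem:lin}, $\alpha_{n,h}=(1+o(1))kp$ uniformly. Beyond that level $\beta_{n,h}=0$. So for large $n$,
\begin{equation}\label{eq:pos}
\lambda_{n,h}\ge(\delta/2)\,\alpha_{n,h}\ge0 .
\end{equation}

Attach to each $t\in\mathbb Z$ an independent Poisson process with intensity $\Lambda_{n,h}/n$. An isolated point attached to $t$ is placed at time $t$. Member $j$ of a cluster point attached to $t$ is placed at time $t+j$. Let $X_t$ be the largest value placed at time $t$, or zero if there is none. The series is stationary and $2m$-dependent, and for $x\ge0$,
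\[
\P_{n,h}(X_t\le x)=\exp\Big(-\frac1n\int_x^\infty\alpha_{n,h}\Big)=1-\frac{M_{\theta_{n,h}}(x)}n .
\]
This is the first part of (ii).

\medskip\noindent\emph{Step 4: local asymptotic normality.}
For shapes above $-1/2$, the square root of the GPD density is absolutely continuous along segments in the parameter, and the Fisher information is finite and continuous. As in the proof of \citet[Lemma~7.6]{V98}, it follows that
\begin{equation}\label{eq:dqm}
\sqrt{p_{n,h}}-\sqrt{p_{n,0}}\to\tfrac12h^\top\psi\sqrt p\quad\text{in }L_2(\mathrm dx).
\end{equation}
In particular $\int|p_{n,h}-p_{n,0}|$ and $\sup_x|M_{\theta_{n,h}}-M_{\theta_{n,0}}|$ are $O(\sqrt k)$. Together with \eqref{eq:beta} and \eqref{eq:pos}, this gives
\[
\big|\sqrt{\lambda_{n,h}}-\sqrt{\lambda_{n,0}}\big|\le C\big|\sqrt{p_{n,h}}-\sqrt{p_{n,0}}\big|+C\sqrt p .
\]
For almost every $x$ we have $\lambda_{n,h}/k\to\delta p$ and $(\lambda_{n,h}-\lambda_{n,0})/\sqrt k\to h^\top(\psi-Kg_1)p$. At each point outside the support of $p$, both densities eventually vanish. Generalized dominated convergence now yields
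\[
\sqrt{\lambda_{n,h}}-\sqrt{\lambda_{n,0}}\to\tfrac12h^\top g_0\sqrt{\delta p}\quad\text{in }L_2(\mathrm dx).
\]
The corresponding statement for cluster points holds because $g_1$ is bounded. Moreover, the density of $\Lambda_{n,0}/k$ with respect to $\nu$ is bounded and tends to one almost everywhere. Thus the part of $\Lambda_{n,h}$ that is singular to $\Lambda_{n,0}$ has mass $o(1)$, and $\chi_n:=(\mathrm d\Lambda_{n,h}/\mathrm d\Lambda_{n,0})^{1/2}-1$ satisfies
\begin{equation}\label{eq:chi}
\int\Big(\chi_n-\frac{h^\top g}{2\sqrt k}\Big)^2\diff\Lambda_{n,0}\to0 .
\end{equation}

The sample $X_1,\dots,X_n$ is a function, not depending on $h$, of the latent points attached to the times $1-m,\dots,n+m$. Under $h=0$ their log-likelihood ratio is
\[
2\sum\log(1+\chi_n)-\Big(1+\frac{2m}n\Big)\int(2\chi_n+\chi_n^2)\diff\Lambda_{n,0}+o(1),
\]
with the sum running over these points. By \eqref{eq:chi} and $g\in L_2(\nu)$, the largest $|\chi_n|$ in the sum is $o_\P(1)$. For the same reason, $\sum\chi_n^2$ and $\int\chi_n^2\diff\Lambda_{n,0}$ both tend to $h^\top\mathcal Jh/4$, the former in probability. A Taylor expansion turns the log-likelihood ratio into
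\[
h^\top\Gamma_n-\tfrac12h^\top\mathcal Jh+o_\P(1),\qquad
\Gamma_n:=k^{-1/2}\Big(\sum g-\E\sum g\Big)\xrightarrow{\ \mathcal D\ }\mathcal N_3(0,\mathcal J).
\]

The H\'ajek--Le Cam minimax theorem \citep[Section~3.11]{VW96} now applies. For finite $\mathcal H$, the left side of (iii) is at least the minimax risk over $\mathcal H$ in the Gaussian shift experiment with information $\mathcal J$. The supremum of these risks over finite sets is $\E\,\mathcal L(|\mathcal N(0,a^\top\mathcal J^{-1}a)|)$. Choosing $\mathcal H$ within $\varepsilon/4$ of this supremum proves the first part of (iii). For the second, Lemma~\ref{lem:lin} gives
\[
\frac{\sqrt k}{|a_n|}\log\frac{M_{\theta_{n,h}}(x_n)}{M_{\theta_{n,0}}(x_n)}\to a^\top h .
\]
As $\mathcal L$ is uniformly continuous, the second part reduces to the first.

\medskip\noindent\emph{Step 5: verification of Condition~\ref{cond:local}.}
The series is $2m$-dependent and $\E_{n,h}Z_n(s;\theta_{n,h})=0$, so only the covariance remains. Let $\zeta_j/n$ be the expected number of latent points that put a value above $x$ at time $0$ and a value above $x'$ at time $j$. Then
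\[
\Cov(\mathbf 1_{\{X_0>x\}},\mathbf 1_{\{X_j>x'\}})=\P(X_0\le x)\,\P(X_j\le x')\,(e^{\zeta_j/n}-1).
\]
Further, $\sum_j\zeta_j=\int\cnt^x\cnt^{x'}\diff\Lambda_{n,h}$, where $\cnt^x$ counts the members with value above $x$. By construction and \eqref{eq:dqm}, the total variation distance between $\Lambda_{n,h}/k$ and $\nu$ is $O(\epsilon_n)$, where $\epsilon_n:=k^{-1/2}+k/n+e^{-y_n}$. Hence, uniformly in $x,x'\ge0$,
\[
k^{-1}\Cov(N(x),N(x'))=\int\cnt^x\cnt^{x'}\diff\nu+O(\epsilon_n).
\]
Replacing $x=x_{\theta_{n,h}}(s)$ by $x_{\theta_{n,0}}(s)$ changes the integral by at most $(2m+1)|M_{\theta_{n,0}}(x)/k-e^{-s}|=O(k^{-1/2})$, and likewise for $x'$. By \eqref{eq:iso}, the covariance error in Condition~\ref{cond:local} is therefore $O(\epsilon_ne^{2\sqrt{\log n}})$. This is smaller than every negative power of $\log n$, which completes (ii).
\end{proof}

\section{Efficiency comparison to MLE}\label{app:mle}

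The influence function of the MLE of the shape is the third entry of $V_0\psi$, namely $\varphi=(1+\gamma)^2\psi_3-(1+\gamma)\psi_2$. After integration by parts, the limit of its linear expansion is $\int Z\diff w$, where $w(\mathrm ds)=\varphi(0)\delta_0(\mathrm ds)+\varphi'(s)e^{-s/2}\mathrm ds$. The Laplace transform of $w$ is
\[
\int e^{-zs}w(\mathrm ds)=(1+\gamma)\,\frac{z-z_0}{z+z_0}\cdot\frac{z-z_1}{z+z_1}.
\]
It has modulus $1+\gamma$ on the imaginary axis. The limiting variance is therefore $(1+\gamma)^2\int f\diff\mu=(1+\gamma)^2r(0)$.

\begin{proof}[Proof of Corollary \ref{cor:mle}]
(i) Equality in Jensen's inequality holds exactly when $f$ is constant almost everywhere. This is the case if all $Q_j\in\{0,1\}$. Conversely, if $f$ is constant, then
\[
e^{v/2}r(v)=\vartheta\,\E\sum_{i,j}\min(Q_i,Q_je^v)
\]
is constant in $v\ge0$. All terms are nondecreasing in $v$, and the term with $i=0$ is not constant when $0<Q_j<1$. So this event has probability zero.

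For (ii) and (iii) we use that, for $0\le c\le1$ and $\lambda>0$, the function $1-ce^{-\lambda z}$ has positive real part on $\operatorname{Re}z>0$ and is therefore outer. Thus
\[
\int\log|1-ce^{-\ii\lambda\omega}|\,\mu(\mathrm d\omega)=\log(1-ce^{-\lambda/2}).
\]
The sum $\sum_jQ_j^{1/2+z}$ equals $1/(1-\phi^{1/2+z})$ in (ii) and $(1-4^{-Jz})/(1-4^{-z})$ in (iii). In both cases it follows that $G(1/2)=\vartheta(\sum_jQ_j)^2=1/\vartheta$.

In (ii), $\vartheta=1-\phi$ and $r(0)=\vartheta\sum_{i,j\ge0}\phi^{\max(i,j)}=(1+\phi)/(1-\phi)$. In (iii), $\vartheta>1/2$ and $r(0)=\vartheta\sum_{l,l'}2^{-|l-l'|}\ge\vartheta J$, so $G(1/2)/r(0)\le1/(\vartheta^2J)<4/J$.
\end{proof}

\end{document}
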